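\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator*{\argmin}{argmin}

\title{Negative Curvature Accelerates the Proximal Point Algorithm for Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine the worst-case rate of the proximal point algorithm for monotone equilibrium problems on Hadamard manifolds of negative curvature. Under null curvature the residual after $k$ steps is of order $k^{-1/2}$, and this is optimal. We prove that under curvature at most $-\kappa<0$ it is at most $C(Rk^{-1}+\kappa^{-1/2}k^{-3/4})$, where $R$ is the initial distance to an equilibrium and $C$ is an absolute constant. No smoothness, strong monotonicity or error bound is assumed, and the estimate holds in every complete CAT$(-\kappa)$ space. The exponent $3/4$ is optimal on every such manifold of dimension at least two. We obtain the same exponent for variable parameters and for the extragradient method. As an application, a behavioral trap with worthwhile to change ratio $\varepsilon$ is reached in $O(\varepsilon^{-4/3})$ steps, against $\varepsilon^{-2}$ in the flat case.
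\end{abstract}

\section{Introduction}

The equilibrium problem EP asks for a point $x^*$ of a convex set $\Omega$ such that $F(x^*,y)\ge0$ for all $y\in\Omega$, where $F$ is convex in its second variable; see Blum and Oettli~\cite{BO}. Colao et al.~\cite{CLMM} brought this problem, and its proximal iteration, to Hadamard manifolds. Bento, Cruz Neto, Soares and Soubeyran~\cite{BCSS} studied the convergence and finite termination of that iteration, and interpreted it as a succession of worthwhile changes which ends in a behavioral trap. Their analysis requires null sectional curvature, and they left the case of negative curvature as a problem.

Since then, curvature has been treated as an obstacle to be circumvented. The regularizing term of~\cite{CLMM} is in general not convex on a curved manifold; see Krist\'aly et al.~\cite{KLLN}. Well-definedness and convergence were nevertheless established by Kimura and Kishi~\cite{KK}, Kumam and Chaipunya~\cite{KC} and Wang et al.~\cite{WLLY}, and other regularizations were proposed in~\cite{BCM,SR}.

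The next issue is the speed of the algorithm. In Hilbert spaces, Br\'ezis and Lions~\cite{BL} proved that the residual is $O(k^{-1/2})$. Gu and Yang~\cite{GY} found the exact worst case, which has this order and is attained by a rotation of the plane. Convex minimization is easier, with residual $O(k^{-1})$; see G\"uler~\cite{Gul}. In nonpositive curvature, the known general bounds for averaged iterations and for the last iterate of extragradient methods reproduce the Euclidean exponent; see Foglia and Colao~\cite{FC} and Hu et al.~\cite{Hu}. Better rates have been obtained by strengthening the assumptions on $F$, as in~\cite{DP,SGR}, or by changing the algorithm, for instance by anchoring, which gives $O(k^{-1})$; see~\cite{Kim,FC}. For first-order convex minimization, negative curvature is known to obstruct acceleration; see~\cite{HM,CB}.

We show that for EP negative curvature has the opposite effect. If $F$ is monotone and the curvature is at most $-\kappa<0$, then the unmodified algorithm of~\cite{CLMM,BCSS}, with a constant parameter, satisfies
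\begin{equation}\label{intro}
d(x^{k-1},x^k)\le C\Big(\frac{d(x^0,x^*)}{k}+\frac{1}{\sqrt\kappa\,k^{3/4}}\Big)
\end{equation}
with an absolute constant $C$ (Theorem~\ref{main}). The exponent is optimal on each such manifold of dimension at least two, and on hyperbolic space we find the worst case for all values of the parameters, up to absolute constants (Corollary~\ref{exact}). To our knowledge, no improvement of the exponent $1/2$ was known for this class, even on the hyperbolic plane. The phenomenon is specific to monotone equilibrium problems: it fails for monotone vector fields and for pseudomonotone bifunctions (Examples~\ref{killing} and~\ref{pseudo}).

The following heuristic, which is not used in the proofs, explains the exponent. Suppose that the iterates go around a circle of radius $\rho$ with steps of length $s$. Since the step is implicit, the circle shrinks by a fraction of order $s^2/\rho^2$ at each iteration. In negative curvature, the convexity of $F(x,\cdot)$ forces a second loss, of order $\kappa s\rho$. For every $\rho$ the sum is at least $(\kappa s^2)^{2/3}$, so steps of length $s$ can last only about $(\kappa s^2)^{-2/3}$ iterations.

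The rigorous form of the second loss is Lemma~\ref{area}, which is the main new estimate. We use it to show that a sequence whose steps do not shrink is almost straight at every dyadic scale. Summing deviations from straightness over scales is an idea familiar from Jones~\cite{Jones}. The extensions to variable parameters and to the extragradient method use two further known devices, Kobayashi's inequality~\cite{Kob,PS} and Widman's hole-filling argument~\cite{Wid}.

The paper is arranged as follows. Section 2 contains the geometric tools. Section 3 presents the equilibrium problem and its resolvent. In Section 4 we prove~\eqref{intro}, its optimality and its extensions. Section 5 gives the application to behavioral traps, and Section 6 concludes.

\section{Preliminary}

\subsection{Riemannian and Metric Geometry}

The facts recalled here can be found in~\cite{Bac,BH}. Let $\kappa\ge0$. A geodesic metric space is CAT$(-\kappa)$ if distances between points of a geodesic triangle never exceed the corresponding distances in the triangle with the same side lengths in the plane of constant curvature $-\kappa$. Such a space is also CAT$(-\kappa')$ for $0\le\kappa'\le\kappa$. A complete CAT$(0)$ space is called an Hadamard space. An Hadamard manifold with sectional curvature at most $-\kappa$ is CAT$(-\kappa)$. Manifolds are assumed to be finite dimensional.

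Throughout, $(M,d)$ is an Hadamard space and $B(x,R)$ is a closed ball. Any four points satisfy the quadrilateral inequality (see~\cite[Theorem 1.3.3]{Bac})
\begin{equation}\label{quad}
d^2(x,y')+d^2(x',y)\le d^2(x,y)+d^2(x',y')+2d(x,x')d(y,y').
\end{equation}
The letter $C$ denotes absolute constants, whose value may change from line to line.

\subsection{Convexity}

Convexity of sets and functions is understood along geodesics. Let $f$ be convex and lower semicontinuous on a nonempty closed convex set $\Omega$, and let $x\in M$. Then $2f+d^2(x,\cdot)$ has a unique minimizer $z\in\Omega$, and
\begin{equation}\label{prox}
2f(y)+d^2(x,y)\ge 2f(z)+d^2(x,z)+d^2(z,y),\qquad y\in\Omega.
\end{equation}

Given $x,p,q\in M$, let $w$ be the midpoint of $[p,q]$ and put
\[
\Phi(x;p,q):=\tfrac12d^2(x,p)+\tfrac12d^2(x,q)-\tfrac14d^2(p,q)-d^2(x,w).
\]
This quantity is nonnegative, it vanishes in Euclidean space, and $\Phi(p;p,q)=0$. The next lemma says that in negative curvature it dominates the squared area of the Euclidean triangle with the same sides. This is the only property of negative curvature needed for our upper bounds.

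\begin{lemma}\label{thin}
Let $x,p,q$ lie in a \emph{CAT}$(-\kappa)$ space, $\kappa>0$, and put $a=d(x,p)$, $b=d(p,q)$, $c=d(x,q)$. If $\rho>0$ and $a,b\le\rho$, then
\[
\Phi(x;p,q)\ge10^{-3}\min\{\kappa,\rho^{-2}\}\,\big((a+b)^2-c^2\big)\big(c^2-(a-b)^2\big).
\]
\end{lemma}

\begin{proof}
After replacing $\kappa$ by $\min\{\kappa,\rho^{-2}\}$ and rescaling the metric, we may assume that $\kappa=1$ and $\rho\le1$. Passing to the comparison triangle does not increase $\Phi$, so we may work in the hyperbolic plane $\mathbb H^2$. We may also assume that the triangle is nondegenerate, since otherwise the right-hand side is zero.

Let $H$ be the distance from $x$ to the line through $p$ and $q$. Parametrize $[p,q]$ by arc length $t\in[0,b]$. Let $r(t)\le2$ be the distance to $x$, and let $\alpha(t)$ be the angle between the segment and the direction of $x$. Since $\sinh r\sin\alpha=\sinh H$, the function $f=r^2/2$ satisfies
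\[
f''-1=(r\coth r-1)\sin^2\alpha=\frac{r\cosh r-\sinh r}{\sinh^3r}\,\sinh^2H\ge\frac{\sinh^2H}{24}.
\]
Here we used $r\cosh r-\sinh r\ge r^3/3$ and $\sinh r\le2r$. As $b^2\ge\frac12\sinh^2b$, it follows that
\[
\Phi=f(0)+f(b)-2f(b/2)-\frac{b^2}4\ge\frac{b^2\sinh^2H}{96}\ge\frac{\sinh^2b\,\sinh^2H}{192}.
\]
Finally, the hyperbolic law of cosines at $p$ gives
\begin{align*}
\sinh^2b\,\sinh^2H&=\sinh^2a\sinh^2b-(\cosh a\cosh b-\cosh c)^2\\
&=\big(\cosh(a+b)-\cosh c\big)\big(\cosh c-\cosh(a-b)\big).
\end{align*}
Since $\cosh u-\cosh v\ge(u^2-v^2)/2$ for $u\ge|v|$, the result holds with the constant $1/768$.
\end{proof}

\section{Equilibrium Problem}

Let $\Omega\subset M$ be nonempty, closed and convex. We consider bifunctions $F:\Omega\times\Omega\to\mathbb R$ which satisfy the standing assumptions of~\cite{BCSS}:
\begin{itemize}
\item[$\mathcal H$1)] $F(x,x)=0$ for all $x\in\Omega$;
\item[$\mathcal H$2)] $F(x,\cdot)$ is convex and lower semicontinuous for all $x\in\Omega$;
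\item[$\mathcal H$3)] $F(\cdot,y)$ is upper semicontinuous for all $y\in\Omega$.
\end{itemize}
The set of equilibria is $S:=\{x\in\Omega:F(x,y)\ge0\text{ for all }y\in\Omega\}$.

The bifunction $F$ is \emph{monotone} if $F(x,y)+F(y,x)\le0$ for all $x,y$. It is \emph{$\theta$-undermonotone} if this sum is at most $\theta d^2(x,y)$, and \emph{pseudomonotone} if $F(x,y)\ge0$ implies $F(y,x)\le0$.

\emph{Except in Examples~\ref{killing} and~\ref{pseudo}, $F$ is monotone, satisfies $\mathcal H1$--$\mathcal H3$, and $S\neq\emptyset$.}

\begin{definition}
The \emph{residual} of $x\in\Omega$ is
\[
\res(x):=\inf\{\varepsilon\ge0:\ F(x,y)+\varepsilon d(x,y)\ge0\text{ for all }y\in\Omega\}\in[0,\infty].
\]
\end{definition}

Thus $\res(x)=0$ exactly when $x\in S$. On a manifold, if $x$ is interior to $\Omega$ and $F(x,\cdot)$ is differentiable at $x$, then $\res(x)$ is the norm of its gradient at $x$.

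The next result is due to Kimura and Kishi~\cite{KK}, under an additional hypothesis on $M$ which was removed in~\cite{KC}.

\begin{proposition}
For every $x\in\Omega$ and $\lambda>0$ there is a unique point $z=J_\lambda x\in\Omega$ such that
\begin{equation}\label{J}
\frac2\lambda F(z,y)\ge d^2(z,y)+d^2(x,z)-d^2(x,y),\qquad y\in\Omega.
\end{equation}
\end{proposition}

\begin{proof}
Apply~\cite[Theorem 5.2]{KC} to $F/\lambda$.
\end{proof}

\begin{remark}
On an Hadamard manifold, \eqref{J} is equivalent to the condition used in~\cite{CLMM,BCSS}, namely
\begin{equation}\label{Jexp}
F(z,y)-\lambda\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\ge0,\qquad y\in\Omega.
\end{equation}
Indeed, the right-hand side of~\eqref{J} is at most $2\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle$ by triangle comparison. Conversely, apply~\eqref{J} to $y_t=\exp_z(t\exp_z^{-1}y)$, use $F(z,y_t)\le tF(z,y)$, divide by $t$ and let $t\downarrow0$.
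\end{remark}

We also need the following standard properties.

\begin{lemma}\label{basic}
Let $z=J_\lambda x$ and $z'=J_\lambda x'$. Then:
\begin{itemize}
\item[\rm(i)] $-F(x,z)\ge\lambda d^2(x,z)$ and $\res(z)\le\lambda d(x,z)\le\res(x)$;
\item[\rm(ii)] $d^2(z,z')+\big(d(x,z)-d(x',z')\big)^2\le d^2(x,x')$;
\item[\rm(iii)] if $y^j\to\bar y$ and $\res(y^j)\to0$, then $\bar y\in S$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Taking $y=x$ in~\eqref{J} gives $-F(x,z)\ge F(z,x)\ge\lambda d^2(x,z)$, and hence $\res(x)\ge\lambda d(x,z)$. The right-hand side of~\eqref{J} is at least $-2d(x,z)d(z,y)$, which gives the bound on $\res(z)$.

(ii) Add~\eqref{J} for $z$, with $y=z'$, to~\eqref{J} for $z'$, with $y=z$. Then use monotonicity and~\eqref{quad}.

(iii) For $y\in\Omega$ and large $j$ we have $F(y,y^j)\le-F(y^j,y)\le\res(y^j)d(y^j,y)$. Hence $F(y,\bar y)\le0$ for all $y\in\Omega$. If $y_t$, $t\in[0,1]$, is the geodesic from $\bar y$ to $y$, then $0=F(y_t,y_t)\le tF(y_t,y)$ by convexity. Letting $t\downarrow0$ and using $\mathcal H3$, we get $F(\bar y,y)\ge0$.
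\end{proof}

\section{Proximal Point for Equilibrium Problem}

\begin{algorithm}\label{alg}
Choose $x^0\in\Omega$ and positive numbers $\lambda_1,\lambda_2,\dots$. For $k\ge1$, set $x^k:=J_{\lambda_k}x^{k-1}$.
\end{algorithm}

Fix $x^*\in S$ and $R>0$ with $d(x^0,x^*)\le R$, and write
\[
s_k:=d(x^{k-1},x^k),\qquad u_k:=\lambda_ks_k.
\]
Every point of $S$ is fixed by $J_\lambda$. By Lemma~\ref{basic}, the distance from $x^k$ to each point of $S$ is therefore nonincreasing, and
\begin{equation}\label{fejer}
x^k\in B(x^*,R),\qquad\sum_{k\ge1}s_k^2\le R^2,\qquad u_{k+1}\le\res(x^k)\le u_k.
\end{equation}
For a constant parameter, this gives the classical bound $s_k\le R/\sqrt k$.

\begin{assumption}\label{curv}
The convex set $\Omega\cap B(x^*,R)$ is \emph{CAT}$(-\kappa)$, where $\kappa>0$.
\end{assumption}

Since balls in a manifold are compact, this holds for some $\kappa$ on every Hadamard manifold whose sectional curvatures are all negative.

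\subsection{Convergence Analysis}

In this subsection the parameter is constant. Dividing $F$ by it, we may assume that $\lambda_k=1$. Then $\{s_k\}$ is nonincreasing. We put $s:=s_1$ and assume $s>0$. For integers $t\ge0$ define
\[
G_m(t):=d^2(x^t,x^{t+m})\quad(m\ge0),\qquad\gamma_m(t):=\frac{G_m(t)}{m^2s^2}\in[0,1]\quad(m\ge1).
\]
A value of $\gamma_m(t)$ close to $1$ means that the $m$ steps after $x^t$ are almost aligned and have almost full length. The slack in~\eqref{J} at step $i\ge1$ is
\[
e_i(y):=2F(x^i,y)+d^2(x^{i-1},y)-d^2(x^i,y)-s_i^2\ge0,\qquad y\in\Omega.
\]
Note that $e_i(x^i)=0$. For $i,m\ge1$, monotonicity and then~\eqref{quad} give
\begin{align}
0\le e_i(x^{i+m})+e_{i+m}(x^i)&\le G_{m+1}(i-1)+G_{m-1}(i)-2G_m(i)-s_i^2-s_{i+m}^2\label{A}\\
&\le G_m(i-1)-G_m(i).\label{B}
\end{align}
In particular, $G_m(t)$ and $\gamma_m(t)$ are nonincreasing in $t$.

The first lemma holds in any Hadamard space. It says that if the steps hardly shrink during $3n$ iterations, then the sequence is almost straight over about $\sqrt n$ steps.

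\begin{lemma}\label{small}
For integers $1\le m\le n$, we have $\displaystyle\gamma_m(n)\ge\frac{s_{3n}^2}{s^2}-\frac{m^2}{2n}$.
\end{lemma}

\begin{proof}
Put $g_j:=\frac1n\sum_{i=n+1}^{2n}G_j(i)$ and $\beta:=s_{3n}^2-m^2s^2/(2n)$. For $1\le j<m$,
\[
\frac1n\sum_{i=n+1}^{2n}G_{j+1}(i-1)\le g_{j+1}+\frac{G_{j+1}(n)}n\le g_{j+1}+\frac{m^2s^2}n.
\]
Averaging~\eqref{A}, with $j$ in place of $m$, over $n<i\le2n$ therefore gives $g_{j+1}-2g_j+g_{j-1}\ge2\beta$. Since $g_0=0$ and $g_1\ge\beta$, we obtain $g_m\ge m^2\beta$. Finally, $G_m(n)\ge g_m$.
\end{proof}

The next lemma is the key estimate. It uses the convexity of $F(x^i,\cdot)$ along chords which need not pass through $x^i$. This information is lost when $F$ is replaced by a monotone vector field.

\begin{lemma}\label{area}
For every $m\ge1$,
\[
\sum_{t\ge0}\Phi(x^t;x^{t+m},x^{t+2m})\le\tfrac43m^3s^2.
\]
\end{lemma}

\begin{proof}
Let $p=x^{t+m}$, $q=x^{t+2m}$, and let $w$ be their midpoint. By the definitions of $e_i$ and $\Phi$,
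\begin{align*}
\tfrac12e_i(p)+\tfrac12e_i(q)-e_i(w)={}&\big[F(x^i,p)+F(x^i,q)-2F(x^i,w)\big]\\
&+\Phi(x^{i-1};p,q)-\Phi(x^i;p,q).
\end{align*}
The bracket is nonnegative by $\mathcal H2$, and $e_i(w)\ge0$. Summing over $t<i\le t+m$ and using $\Phi(p;p,q)=0$, we get
\begin{equation}\label{tele}
\Phi(x^t;x^{t+m},x^{t+2m})\le\frac12\sum_{l=1}^m\big[e_{t+l}(x^{t+m})+e_{t+l}(x^{t+2m})\big].
\end{equation}
For $1\le l\le j$, inequality~\eqref{B} telescopes in $t$ and gives
\[
\sum_{t\ge0}e_{t+l}(x^{t+j})\le G_{j-l}(l-1)\le(j-l)^2s^2.
\]
Hence the sum of~\eqref{tele} over $t\ge0$ is at most $\frac12s^2\sum_{i=0}^{2m-1}i^2\le\frac43m^3s^2$.
\end{proof}

In negative curvature, this estimate carries straightness from one scale to the next. Put
\[
B_m:=m+\frac1{\kappa ms^2}.
\]

\begin{lemma}\label{double}
Suppose that \emph{Assumption~\ref{curv}} holds. Let $m,W,T$ be positive integers, with $m$ even and $T\ge m+W$. If $\gamma_m(T)\ge3/4$, then
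\[
\gamma_{2m}(T-m-W)\ge\gamma_m(T)-10^4\,\frac{B_m}W.
\]
\end{lemma}

\begin{proof}
Let $\rho=ms$. By Lemma~\ref{area}, there is an integer $t$ with $T-m-W<t\le T-m$ and
\begin{equation}\label{goodt}
\Phi(x^t;x^{t+m},x^{t+2m})\le\frac{4m\rho^2}{3W}.
\end{equation}
Put $p_j=x^{t+jm/2}$ for $0\le j\le4$. Consecutive points $p_j$ are at distance at most $\rho/2$. Since $G_m$ is nonincreasing, the squares of the three distances
\[
a:=d(p_0,p_2),\qquad d(p_1,p_3),\qquad b:=d(p_2,p_4)
\]
lie between $\gamma_m(T)\rho^2\ge\frac34\rho^2$ and $\rho^2$.

We first bound $c:=d(p_0,p_4)$ from below, to exclude that the sequence turns back on itself. By~\eqref{quad},
\begin{align*}
\tfrac32\rho^2&\le d^2(p_0,p_2)+d^2(p_1,p_3)\\
&\le d^2(p_0,p_3)+d^2(p_1,p_2)+2d(p_0,p_1)d(p_2,p_3)\le d^2(p_0,p_3)+\tfrac34\rho^2.
\end{align*}
Thus $c\ge(\sqrt3-1)\rho/2$. Since $|a-b|\le(1-\sqrt3/2)\rho$, it follows that $c^2-(a-b)^2\ge\rho^2/10$.

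We also have $(a+b)^2-c^2\ge4\rho^2(\gamma_m(T)-\gamma_{2m}(t))$. Lemma~\ref{thin} and~\eqref{goodt} now yield
\[
4\cdot10^{-4}\min\{\kappa\rho^2,1\}\,\big(\gamma_m(T)-\gamma_{2m}(t)\big)\le\frac{4m}{3W}.
\]
The result follows, because $m/\min\{\kappa\rho^2,1\}\le B_m$ and $\gamma_{2m}(T-m-W)\ge\gamma_{2m}(t)$.
\end{proof}

A sequence which stays in a ball cannot be straight at all scales, so its steps must shrink.

\begin{proposition}\label{phase}
Suppose that \emph{Assumption~\ref{curv}} holds, and let $A=10^{13}$. If $n$ is an integer with
\[
n\ge A\Big(\frac Rs+(\kappa s^2)^{-2/3}\Big),
\]
then $s_{3n}^2<\frac9{10}s^2$.
\end{proposition}

\begin{proof}
Suppose that $s_{3n}^2\ge\frac9{10}s^2$. Since $s\le R$, we have $n\ge A$, so there is an even integer $m_0\in[\sqrt n/4,\sqrt n/3]$. Lemma~\ref{small} gives
\[
\gamma_{m_0}(n)\ge\tfrac9{10}-\tfrac1{18}\ge\tfrac45.
\]
Let $m_j=2^jm_0$, and let $J\ge0$ be the first index with $m_Js>3R$. For $0\le j<J$,
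\[
\frac{m_j}n\le2^{j+1-J}\,\frac3A,\qquad\frac1{\kappa m_js^2n}\le\frac{4\cdot2^{-j}}{n^{3/2}}\Big(\frac nA\Big)^{3/2}\le2^{-j}\,\frac4A.
\]
Hence the numbers $\beta_j:=(B_{m_j}/n)^{1/2}$ satisfy
\begin{equation}\label{betas}
\sum_{0\le j<J}\beta_j\le\frac{\sqrt3+2}{1-2^{-1/2}}\,A^{-1/2}\le13A^{-1/2}\le\frac{10^{-4}}{20}.
\end{equation}
Put $W_j:=\lceil n\beta_j\rceil$. Then $B_{m_j}/W_j\le\beta_j$. Also $1\le m_j\le n\beta_j^2\le n\beta_j$, so $m_j+W_j\le3n\beta_j$. By~\eqref{betas}, the integers $T_0:=n$ and $T_{j+1}:=T_j-m_j-W_j$, $0\le j<J$, are all nonnegative.

Applying Lemma~\ref{double} successively, we find
\[
\gamma_{m_j}(T_j)\ge\frac45-10^4\sum_{0\le i<j}\beta_i\ge\frac34,\qquad0\le j\le J.
\]
For $j=J$ this gives two iterates at distance at least $\frac{\sqrt3}2m_Js>2R$, which contradicts~\eqref{fejer}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
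Suppose that \emph{Assumption~\ref{curv}} holds and that $\lambda_k=\lambda$ for all $k$. Then
\[
\frac{\res(x^k)}\lambda\le d(x^{k-1},x^k)\le C\Big(\frac Rk+\frac1{\sqrt\kappa\,k^{3/4}}\Big),\qquad k\ge1,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
The first inequality is in~\eqref{fejer}. Let $q=(10/9)^{1/2}$ and $v>0$. The indices $i$ with $v\le s_i<qv$ are consecutive. Suppose that there is at least one, and let $i_0$ be the first; then $v\le R$. Apply Proposition~\ref{phase} to the sequence which starts at $x^{i_0-1}\in B(x^*,R)$, with $n=\lceil A(R/v+(\kappa v^2)^{-2/3})\rceil$. It gives $s_{i_0-1+3n}<v$. So the number of these indices is at most
\[
3n\le6A\big(R/v+(\kappa v^2)^{-2/3}\big).
\]
If $s_k>0$, we sum this bound over $v=q^js_k$, $j\ge0$. Every index $i\le k$ is counted, and therefore
\begin{equation}\label{count}
k\le C\Big(\frac R{s_k}+(\kappa s_k^2)^{-2/3}\Big).
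\end{equation}
One of the two terms in the parentheses is at least $k/(2C)$, and the theorem follows.
\end{proof}

\subsection{Optimality of the Rate}

The lower bound is obtained by placing the planar rotation of~\cite{GY} in a small ball and adding a small term which restores convexity. As in the Euclidean case, the example depends on the number of steps. In this subsection $\lambda_k=1$.

\begin{theorem}\label{lower}
Let $M$ be an Hadamard manifold of dimension at least two, and let $o\in M$. There is $\eta\in(0,1]$ with the following property. For every $k\ge1$ and $0<\rho\le\eta k^{-1/4}$, there are a smooth monotone bifunction on $\Omega=B(o,\rho)$, satisfying $\mathcal H1$--$\mathcal H3$ and with $S=\{o\}$, and a point $x^0\in\Omega$, such that
\[
\res(x^k)\ge\frac{\eta^2\rho}{3\sqrt k}.
\]
\end{theorem}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be normal coordinates at $o$. There is a constant $K>0$ such that, on $B(o,1)$,
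\[
\|\Hess\xi_i\|\le Kd(o,\cdot),\qquad|\langle\grad\xi_i,\grad\xi_j\rangle-\delta_{ij}|\le Kd^2(o,\cdot).
\]
Put $\omega=\eta^2k^{-1/2}$, so that $\rho^2\le\omega$, and define
\[
F(x,y):=\omega\big(\xi_1(x)\xi_2(y)-\xi_2(x)\xi_1(y)\big)+K\omega\rho^2\big(d^2(o,y)-d^2(o,x)\big).
\]
This bifunction is antisymmetric, hence monotone. The Hessian in $y$ of the first term has norm at most $2K\omega\rho^2$, and $\Hess d^2(o,\cdot)\ge2$. So $\mathcal H2$ holds. Since $F(o,y)=-F(y,o)>0$ for $y\ne o$, we have $S=\{o\}$.

In the rest of the proof, the constants implied by $O(\cdot)$ depend only on $M$ and $o$. Let
\[
P=\xi_1^2+\xi_2^2,\qquad Z=\xi_1\grad\xi_2-\xi_2\grad\xi_1.
\]
On $\Omega$ we have $\|Z\|^2=P+O(\rho^4)$ and $dP(Z)=O(\rho^4)$. The gradient of $F(x,\cdot)$ at $x$ is the value at $x$ of the field $V=\omega Z+K\omega\rho^2\grad d^2(o,\cdot)$. Therefore
\begin{equation}\label{V}
\|V\|^2=\omega^2\big(P+O(\rho^4)\big),\qquad dP(V)=O(\omega\rho^4)=O(\omega^2\rho^2).
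\end{equation}

Let $x^0$ have coordinates $(\rho/2,0,\dots,0)$. By~\eqref{fejer} all iterates are interior to $\Omega$. Hence~\eqref{Jexp} gives $x^{i-1}=\exp_{x^i}V(x^i)$, and $\res(x^i)=\|V(x^i)\|$. As $\Hess P$ is bounded on $B(o,1)$, Taylor's formula and~\eqref{V} give
\[
P(x^{i-1})\le P(x^i)+O(\omega^2\rho^2).
\]
Thus $P(x^k)\ge\rho^2/4-O(\eta^4\rho^2)$. If $\eta$ is small enough, \eqref{V} gives $\|V(x^k)\|\ge\omega\rho/3$.
\end{proof}

Let $\mathcal W_M(k,R)$ be the supremum of $\res(x^k)$ over all $\Omega\subset M$, all monotone $F$ satisfying $\mathcal H1$--$\mathcal H3$, and all initial points within distance $R$ of an equilibrium. We write $\asymp$ for equality up to positive constant factors.

\begin{corollary}\label{exact}
Let $M$ be an Hadamard manifold of dimension at least two with sectional curvature at most $-\kappa<0$. For every fixed $R>0$,
\[
\mathcal W_M(k,R)\asymp k^{-3/4}\qquad\text{as }k\to\infty.
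\]
If the curvature is constant and equal to $-\kappa$, then for all $k$, $R$ and $\kappa$, with absolute constants,
\[
\mathcal W_M(k,R)\asymp\frac Rk+\min\Big\{\frac R{\sqrt k},\ \frac1{\sqrt\kappa\,k^{3/4}}\Big\}.
\]
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{main} and $s_k\le R/\sqrt k$. For the lower bounds, apply Theorem~\ref{lower} with $\rho=\min\{R,\eta k^{-1/4}\}$. In constant curvature we first rescale to $\kappa=1$ and pass to a totally geodesic copy of $\mathbb H^2$, so that $\eta$ is absolute.

To obtain the term $R/k$, take a segment $\Omega=[o,x^0]$ of length $R$ and $F(x,y)=\frac R{k+1}(d(o,y)-d(o,x))$. The first $k$ steps have length $R/(k+1)$, and $\res(x^k)=R/(k+1)$.
\end{proof}

If $M$ contains a flat totally geodesic disc, as a nontrivial Riemannian product does, the example of~\cite{GY} applies and the exponent is $1/2$. So Assumption~\ref{curv} cannot be omitted. The next two examples show that $\mathcal H2$ and monotonicity are needed as well.

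\begin{example}\label{killing}
In polar coordinates $(r,\vartheta)$ on $\Omega=\mathbb H^2$, let $V=\omega\,\partial_\vartheta$ and $F(x,y)=\langle V(x),\exp_x^{-1}y\rangle$. Since $V$ is a Killing field, both $V$ and $F$ are monotone. The iteration~\eqref{Jexp} reads $x^{i-1}=\exp_{x^i}V(x^i)$, so the radii satisfy
\[
\cosh r_{i-1}=\cosh r_i\cosh(\omega\sinh r_i).
\]
Take $r_0=1$ and $\omega=c/\sqrt k$, with a small absolute constant $c>0$. Then $r_k\ge1/2$, and $\res(x^k)\ge c/(2\sqrt k)$. Thus Theorem~\ref{main} fails for monotone vector fields. The only assumption that $F$ violates is $\mathcal H2$.
\end{example}

\begin{example}\label{pseudo}
The convergence theorem of~\cite{BCSS} concerns pseudomonotone, $\theta$-undermonotone bifunctions with $\theta<\lambda_k$. We show that in this class the exponent $1/2$ cannot be improved on $\mathbb H^2$.

In the Klein model, let $\Omega=\{x\in\mathbb R^2:|x|\le1/2\}$. For $0<\delta\le1$ and $\omega=\delta/48$, put
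\[
g(x,y)=x_1y_2-x_2y_1+\delta(|y|^2-|x|^2),\qquad F_0=\omega\delta\,(e^{g/\delta}-1).
\]
Geodesics satisfy $\ddot y=-2\psi\dot y$, where $\psi=(y\cdot\dot y)/(1-|y|^2)$, and $|\psi|\le|\dot y|$ on $\Omega$. For fixed $x$, along a geodesic we have
\[
\ddot g+\dot g^2/\delta=2\delta|\dot y|^2-2\psi\dot g+\dot g^2/\delta\ge0.
\]
So $F_0(x,\cdot)$ is convex. The Klein metric dominates the Euclidean one, so $\|\grad_yg\|\le2$. Hence $|g|\le2d$, and $\|\grad_yF_0\|\le6\omega$ wherever $g\le\delta$. Define
\[
F(x,y):=\min_{z\in\Omega}\{F_0(x,z)+6\omega d(z,y)\}.
\]
This function is continuous, and it is $6\omega$-Lipschitz in $y$. It is convex in $y$ because $d$ is jointly convex. By the gradient inequality, $F=F_0$ wherever $g\le\delta$. If $g(x,y)>\delta$, then $F(x,\cdot)$ vanishes at $x$ and is positive at some point of $[x,y]$, so $F(x,y)>0$. Thus $F$ has the same sign as the antisymmetric function $g$. It follows that $F$ is pseudomonotone and $S=\{0\}$.

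If $d(x,y)\le\delta/2$, then
\[
F(x,y)+F(y,x)=2\omega\delta\big(\cosh(g/\delta)-1\big)\le8\omega d^2(x,y)/\delta.
\]
Otherwise this sum is at most $12\omega d(x,y)\le24\omega d^2(x,y)/\delta$. Hence $F$ is $\frac12$-undermonotone, and so~\eqref{Jexp} with $\lambda=1$ has at most one solution.

Let $V(x)$ be the gradient of $F(x,\cdot)$ at $x$, and let $P(x)=|x|^2$. The field $V$ is invariant under rotations, $\|V(x)\|\asymp\delta|x|$, and $0\le dP(V)\le C\delta^2$. The map $x\mapsto\exp_xV(x)$ therefore fixes $0$, commutes with rotations and does not decrease $|x|$. By the intermediate value theorem, there is $x^i$ with $|x^i|\le|x^{i-1}|$ and $x^{i-1}=\exp_{x^i}V(x^i)$. By convexity, this point solves~\eqref{Jexp}.

Taylor's formula gives $P(x^{i-1})\le P(x^i)+C\delta^2$. Take $|x^0|=1/4$ and $\delta=c/\sqrt k$ with $c$ small. Then $|x^k|\ge1/8$, and $\res(x^k)=\|V(x^k)\|\asymp k^{-1/2}$.
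\end{example}

\subsection{Variable Parameters}

We return to arbitrary parameters and write $h_k:=1/\lambda_k$. The next lemma compares the sequence with one that has a constant parameter.

\begin{lemma}\label{shadow}
Suppose that \emph{Assumption~\ref{curv}} holds. Let $1\le a<l$, $T=\sum_{a<i\le l}h_i$ and $Q\ge\sum_{a<i\le l}h_i^2$. Then there is $y\in\Omega\cap B(x^*,R)$ such that
\[
d^2(x^l,y)\le2u_a^2Q,\qquad\res(y)\le C\Big(\frac RT+\frac1{\sqrt{\kappa T}\,Q^{1/4}}\Big).
\]
\end{lemma}

\begin{proof}
Let $N=\lceil T^2/Q\rceil$ and $h=T/N$. Put $y^0=x^a$, $y^j=J_{1/h}y^{j-1}$ and $y=y^N$. If $N=1$, then $\res(y)\le R/T$ by~\eqref{fejer}. If $N\ge2$, then $N\le2T^2/Q$, and Theorem~\ref{main} gives $\res(y)\le C(R+\kappa^{-1/2}N^{1/4})/T$. This proves the second inequality.

For the first one we follow Kobayashi~\cite{Kob}. For $i\ge a$ and $j\ge0$ put
\[
D_{i,j}=d^2(x^i,y^j),\qquad E_{i,j}=\Big(\sum_{a<p\le i}h_p-jh\Big)^2+\sum_{a<p\le i}h_p^2+jh^2.
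\]
Adding~\eqref{J} for $x^i$ and for $y^j$, and using monotonicity, we obtain
\[
\Big(\frac1{h_i}+\frac1h\Big)D_{i,j}\le\frac{D_{i-1,j}}{h_i}+\frac{D_{i,j-1}}h,\qquad i>a,\ j>0.
\]
The numbers $E_{i,j}$ satisfy the same relation with equality. Since $\res(x^a)\le u_a$, Lemma~\ref{basic}(i) and the triangle inequality give $D_{i,j}\le u_a^2E_{i,j}$ when $i=a$ or $j=0$. By induction this holds for all $i$ and $j$. Finally, $E_{l,N}\le2Q$.
\end{proof}

\begin{theorem}\label{variable}
Suppose that \emph{Assumption~\ref{curv}} holds.
\begin{itemize}
\item[\rm(i)] If $\lambda_k\le\bar\lambda$ for all $k$, then
\[
\res(x^k)\le u_k\le C\bar\lambda\Big(\frac{R\log(k+1)}k+\frac1{\sqrt\kappa\,k^{3/4}}\Big),\qquad k\ge1.
\]
\item[\rm(ii)] If $M$ is an Hadamard manifold and $\sum_k1/\lambda_k=\infty$, then $\{x^k\}$ converges to a point of $S$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We may assume that $\bar\lambda=1$, so that $h_i\ge1$. Fix $v>0$ such that $I=\{i\ge1:v\le u_i<2v\}$ is nonempty. By~\eqref{fejer}, $v\le R$ and $I$ is a finite set of consecutive integers. Let $n=\max I$. For $l\in I\setminus\{n\}$, put
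\[
\Sigma_l=\sum_{l<i\le n}h_i^2\in[1,R^2/v^2].
\]
With $q=33/32$, let $I_j$ be the set of these $l$ for which $q^j\le\Sigma_l<q^{j+1}$. At most $C\log(2+R/v)$ of the sets $I_j$ are nonempty.

Suppose that $I_j$ has first element $a$ and last element $l>a$. Lemma~\ref{shadow} applies with $Q=q^j/32$, and gives a point $y$ with $d^2(x^l,y)\le v^2q^j/4$. Run the algorithm from $y$ with the parameters $\lambda_{l+1},\dots,\lambda_n$. Its step with parameter $\lambda_i$ has length at most $h_i\res(y)$, while $s_i\ge h_iv$. Summing Lemma~\ref{basic}(ii) along the two sequences, we get
\[
\Sigma_l\,\max\{v-\res(y),0\}^2\le d^2(x^l,y)\le v^2\Sigma_l/4.
\]
Thus $\res(y)\ge v/2$, and Lemma~\ref{shadow} forces $T\le C(R/v+(\kappa v^2)^{-1}q^{-j/2})$. Since $l-a\le\min\{T,Q\}$, we obtain
\[
|I_j|\le C\Big(\frac Rv+\min\big\{q^j,(\kappa v^2)^{-1}q^{-j/2}\big\}\Big).
\]
This is also true when $|I_j|=1$. The minima sum over $j$ to at most $C(\kappa v^2)^{-2/3}$, so
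\[
|I|\le C\Big(\frac Rv\log\Big(2+\frac Rv\Big)+(\kappa v^2)^{-2/3}\Big).
\]
If $u_k\le R/k$, there is nothing to prove. Otherwise, summing over $v=2^ju_k$, $j\ge0$, gives
\[
k\le C\Big(\frac R{u_k}\log(2+k)+(\kappa u_k^2)^{-2/3}\Big),
\]
and (i) follows.

(ii) By compactness and Lemma~\ref{basic}(iii), any bounded sequence whose residuals tend to zero has distance to $S$ tending to zero. If $\sum h_i^2=\infty$, then $u_k\to0$ by~\eqref{fejer}, so $\dist(x^k,S)\to0$.

If $\sum h_i^2<\infty$, fix $Q>0$ and choose $a\ge1$ with $\sum_{i>a}h_i^2\le Q$. Letting $l\to\infty$ in Lemma~\ref{shadow}, we have $T\to\infty$, and so $\limsup_l\dist(x^l,S)\le u_1\sqrt{2Q}$. Since $Q$ is arbitrary, again $\dist(x^k,S)\to0$.

The distance from $x^k$ to each point of $S$ is nonincreasing. Hence $d(x^k,x^l)\le2\dist(x^k,S)$ for $l>k$, and the sequence converges to a point of the closed set $S$.
\end{proof}

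\begin{remark}
The condition in (ii) is the one known for convex minimization~\cite{Gul}. It does not suffice under null curvature. For $F(x,y)=x_1y_2-x_2y_1$ on $\mathbb R^2$ we have $|x^k|^2=|x^0|^2\prod_{i\le k}(1+\lambda_i^{-2})^{-1}$. If $x^0\ne0$, convergence to the equilibrium therefore requires the condition $\sum\lambda_k^{-2}=\infty$ of~\cite{BL}.
\end{remark}

\subsection{Extragradient Method}

Each step of Algorithm~\ref{alg} is itself an equilibrium problem. The extragradient method, studied on Hadamard manifolds by Cruz Neto, Santos and Soares~\cite{CSS}, replaces it by two convex minimizations:
\begin{equation}\label{EG}
\begin{aligned}
y^k&=\argmin_{z\in\Omega}\big\{F(x^{k-1},z)+\tfrac\lambda2d^2(x^{k-1},z)\big\},\\
x^k&=\argmin_{z\in\Omega}\big\{F(y^k,z)+\tfrac\lambda2d^2(x^{k-1},z)\big\}.
\end{aligned}
\end{equation}
It is used under the Lipschitz-type condition
\begin{equation}\label{lip}
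F(x,z)\le F(x,y)+F(y,z)+\tfrac L2\big(d^2(x,y)+d^2(y,z)\big),\qquad x,y,z\in\Omega.
\end{equation}
Its natural residual $d(x^{k-1},y^k)$ vanishes exactly when $x^{k-1}\in S$. In Euclidean space the worst case is again of order $k^{-1/2}$; see Golowich et al.~\cite{GPDO}.

\begin{theorem}\label{extra}
Suppose that \emph{Assumption~\ref{curv}} and~\eqref{lip} hold, with $0\le L<\lambda$, and let $x^0\in\Omega\cap B(x^*,R)$. Then the method~\eqref{EG} satisfies
\[
\min_{N<k\le2N}d(x^{k-1},y^k)\le C_\alpha\Big(\frac RN+\frac1{\sqrt\kappa\,N^{3/4}}\Big),\qquad N\ge1,
\]
where $C_\alpha$ depends only on $\alpha:=1-L/\lambda$.
\end{theorem}

\begin{proof}
We may assume that $\lambda=1$. Put $\sigma_k^2=d^2(x^{k-1},y^k)+d^2(y^k,x^k)$. By~\eqref{prox}, for all $z\in\Omega$,
\begin{align*}
2F(y^k,z)+d^2(x^{k-1},z)&\ge2F(y^k,x^k)+d^2(x^{k-1},x^k)+d^2(x^k,z),\\
2F(x^{k-1},x^k)+d^2(x^{k-1},x^k)&\ge2F(x^{k-1},y^k)+\sigma_k^2.
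\end{align*}
Adding these and using~\eqref{lip}, we obtain the usual inequality
\begin{equation}\label{EGineq}
2F(y^k,z)\ge d^2(x^k,z)-d^2(x^{k-1},z)+\alpha\sigma_k^2.
\end{equation}
Taking $z=x^*$ shows that $x^k\in B(x^*,R)$ and that the tails $E_l:=\sum_{k>l}\sigma_k^2$ are finite.

Fix $0\le a\le l$. Define $z^a=x^a$ and $z^k=J_1z^{k-1}$ for $k>a$, and put $\zeta_k=d(z^{k-1},z^k)$ and $\Delta_k=d^2(x^k,z^k)$. Add~\eqref{EGineq} with $z=z^k$ to~\eqref{J} for $z^k$ with $y=y^k$. By monotonicity,
\[
\Delta_k+\alpha\sigma_k^2+\zeta_k^2\le d^2(x^{k-1},z^k)+d^2(y^k,z^{k-1})-d^2(y^k,z^k)\le\Delta_{k-1}+2\sigma_k\zeta_k,
\]
where the last step is~\eqref{quad}. This implies both
\[
\Delta_k\le\Delta_{k-1}+\sigma_k^2\qquad\text{and}\qquad\Delta_k\le\Delta_{k-1}-\frac\alpha2\sigma_k^2+\frac2\alpha\zeta_k^2.
\]
Sum the first inequality over $a<k\le l$ and the second over $k>l$. Applying Theorem~\ref{main} to $\{z^k\}$, we get
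\[
\frac\alpha2E_l\le E_a-E_l+\frac C\alpha\,\tau(l-a),\qquad\text{where }\ \tau(n):=\frac{R^2}{n+1}+\frac1{\kappa\sqrt{n+1}}.
\]
Hence $E_l\le\mu^2E_a+C\alpha^{-1}\tau(l-a)$, with $\mu:=(1+\alpha/2)^{-1/2}<1$.

Choose $a=\lceil\mu(l+1)\rceil-1$. Then $\tau(a)\le\tau(l)/\mu$ and $\tau(l-a)\le\tau(l)/(1-\mu)$. So $K_N:=\max_{0\le l\le N}E_l/\tau(l)$ satisfies
\[
K_N\le\mu K_N+\frac C{\alpha(1-\mu)}.
\]
Therefore $E_N\le C\alpha^{-1}(1-\mu)^{-2}\tau(N)$. The result follows from $N\min_{N<k\le2N}\sigma_k^2\le E_N$.
\end{proof}

\section{Worthwhile Transitions to Traps under Negative Curvature}

We use the vocabulary of Soubeyran's variational rationality approach~\cite{Sou}, as presented in~\cite[Section 5]{BCSS}. The advantage of changing from an action $x$ to an action $y$ is $-F(x,y)$. We take $d(x,y)$ as the resistance to change, and we fix a worthwhile to change ratio $\varepsilon>0$.

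The change from $x$ to $y$ is \emph{worthwhile} if $-F(x,y)\ge\varepsilon d(x,y)$. The action $x$ is a \emph{weak stationary trap} if $-F(x,y)\le\varepsilon d(x,y)$ for all $y\in\Omega$, that is, if $\res(x)\le\varepsilon$. So the residual of an action is the smallest ratio for which it is a trap, and the results of Section 4 tell how long a transition to a trap can last.

\begin{corollary}\label{trap}
Suppose that \emph{Assumption~\ref{curv}} holds and that $\lambda_k=\lambda$. Let $N\ge1$ be the first index with $\lambda s_N<\varepsilon$. Then the change from $x^{k-1}$ to $x^k$ is worthwhile for $1\le k<N$, the action $x^k$ is a weak stationary trap for every $k\ge N$, and
\[
N\le1+C\Big(\frac{\lambda R}\varepsilon+\kappa^{-2/3}\Big(\frac\lambda\varepsilon\Big)^{4/3}\Big).
\]
On every Hadamard manifold of dimension at least two, for fixed $\lambda$ and $R$ and all small $\varepsilon$, there is a problem for which no trap is met during the first $c\,\varepsilon^{-4/3}$ steps, where $c>0$ does not depend on $\varepsilon$.
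\end{corollary}

\begin{proof}
For $k<N$, Lemma~\ref{basic}(i) gives $-F(x^{k-1},x^k)\ge\lambda s_k^2\ge\varepsilon s_k$. For $k\ge N$, we have $\res(x^k)\le\lambda s_N<\varepsilon$ by~\eqref{fejer}. If $N>1$, the bound on $N$ is~\eqref{count} with $k=N-1$. The last assertion follows from Theorem~\ref{lower} with $\rho=\eta k^{-1/4}$, after multiplying $F$ by $\lambda$, because $\res(x^i)$ is nonincreasing.
\end{proof}

Under null curvature, the corresponding number of steps has order $(\lambda R/\varepsilon)^2$ in the worst case, by~\cite{BL,GY}. Under negative curvature the exponent falls from $2$ to $4/3$, and the leading term no longer depends on the initial distance $R$. The conditioning hypothesis used in~\cite{BCSS} for finite termination is not needed to reach a trap. Its effect is that, for small $\varepsilon$, every trap in $B(x^*,R)$ is an exact equilibrium.

\section{Conclusions}

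For monotone equilibrium problems, the worst-case exponent of the proximal point algorithm is $1/2$ under null curvature and $3/4$ under negative curvature. The improvement comes from the convexity of the bifunction in its second variable, which in negative curvature damps the slow rotations responsible for the Euclidean worst case. It persists for all bounded parameter sequences and for the best iterate of the extragradient method.

We have made no attempt to optimize the absolute constants, which are large. We do not know whether the logarithm in the lower-order term of Theorem~\ref{variable}(i) is necessary, or whether Theorem~\ref{extra} holds for the last iterate.

\end{document}
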